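# Influence of Distant Data on Monotone Spline Interpolants with Minimal Curvature

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper examines how strongly the monotone cubic $C^1$-spline interpolant $s$ of minimal curvature depends on distant data. Let $0=x_0<\dots<x_n=1$ and $h_i=x_i-x_{i-1}$, and let the slopes $\tau_i=(y_i-y_{i-1})/h_i$ of the data be positive. The derivatives $m_i=s'(x_i)$ form the unique solution of

**Program PM.**
$$\text{Minimize }\sum_{i=1}^n w_iF(m_{i-1},m_i;\tau_i)\quad\text{subject to }(m_{i-1},m_i)\in W(\tau_i)\quad(i=1,\dots,n).$$

Here $w_i=h_1/h_i$, $W(\tau)$ is the monotonicity region of Fritsch and Carlson [6], and
$$F(x,y;\tau)=2(x^2+xy+y^2)-6\tau(x+y)+6\tau^2 ,$$
so that the objective equals $\frac{h_1}{2}\int_0^1 (s'')^2$. Extending the treatment of convex splines in [3], Dietze and Schmidt [5] reduced PM to the unconstrained

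**Program DM.**
$$\text{Maximize }-\sum_{i=1}^nH_i^*(p_{i-1},-p_i)\quad\text{with }p_0=p_n=0,$$

where $H_i^*(\xi,\eta)=\max\{\xi x+\eta y-w_iF(x,y;\tau_i):(x,y)\in W(\tau_i)\}$ is known in closed form.

Only neighboring unknowns are coupled in DM. One may therefore hope to go a step further and obtain $m_j$ to accuracy $\varepsilon$ from $O(\log(1/\varepsilon))$ neighboring data, as is possible for the natural spline. It will be shown that this cannot be done, and the correct number of data will be determined for uniform grids.

Let $I(k)$ be the supremum of $|m_j-\tilde m_j|$ over all uniform grids, all nodes $j$, and all pairs of solutions of PM whose slopes $\tau,\tilde\tau\in(0,1]^n$ agree for $j-k<i\le j+k$. The main result, Theorems 4 and 6, is that for $k\ge1$
$$c\,k^{-2}e^{-\gamma\sqrt k}\le I(k)\le C\,e^{-\gamma\sqrt k},\qquad \gamma=\sqrt{2\log(2+\sqrt3)\,\log(4+\sqrt{15})}=2.331\ldots,\tag{1.1}$$
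with absolute constants $c,C>0$. Thus the worst-case decay is not exponential, and about $\gamma^{-2}\log^2(1/\varepsilon)$ data on either side are necessary and sufficient. The examples behind the lower bound contain slopes close to zero. The factor $k^2$ between the bounds remains open.

On geometric grids, $h_{i+1}=\rho h_i$, there is in general no decay at all, however close $\rho>1$ is to 1. An exponentially small change of $y_0$ can then move the spline at the other end by a fixed amount (Theorem 8).

For linear spline schemes exponential decay is classical; see Demko [4]. The decay for the linear system is used in [1, 2] to study local modifications of cubic splines in connection with monotonicity. For graph-structured nonlinear programs, Shin, Anitescu, and Zavala [7] prove exponential decay of sensitivity near a regular solution. Their constants are uniform under conditions that include uniform linear independence of the active constraint gradients. By (1.1), no exponential estimate holds for PM uniformly in the data. No earlier data-independent decay estimate for PM is known to me. The monotone quantity used in Section 3 is modeled on energy proofs of Saint-Venant's principle [8].

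## 2. The Optimality System

Throughout, let
$$q=2+\sqrt3,\qquad \kappa=4-\sqrt{15},\qquad A=\log q,\qquad B=\log(1/\kappa).$$
Then $1+q^2=4q$, $1+\kappa^2=8\kappa$, $B<2A$, and $\gamma^2=2AB$. In Sections 3 and 4 the positive constants $c,C$ and those in $O$-terms are absolute.

The set $W(\tau)$ is the union of the ellipse $(x+y-3\tau)^2\le xy$ and the square $[0,3\tau]^2$. Put $g(x,y)=x+y-\sqrt{xy}$. Since $g\le\max(x,y)$ and the square contains the triangle $x,y\ge0$, $x+y\le3\tau$,
$$W(\tau)=\{(x,y):x,y\ge0,\ g(x,y)\le3\tau\}.$$
From $g=\frac34x+(\sqrt y-\frac12\sqrt x)^2$ and symmetry one obtains, on $W(\tau)$,
$$x,y\le4\tau,\qquad \sqrt y\le\tfrac12\sqrt x+\sqrt{3\tau-\tfrac34x}.\tag{2.1}$$
On the arc $\Gamma(\tau)=\{x,y>0,\ g=3\tau\}$ the following identities hold:
$$4x+2y-6\tau=2x+2\sqrt{xy},\qquad F(x,y;\tau)=6\tau(x+y)-12\tau^2.\tag{2.2}$$

The outer normals $(\alpha,\beta)$ of $W(\tau)$ on this arc are
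$$\lambda\Big(1-\tfrac12\sqrt{y/x},\ 1-\tfrac12\sqrt{x/y}\Big),\qquad\lambda\ge0 .$$
The arc meets the axes tangentially, so at all other points of $W(\tau)$ the normals satisfy $\alpha,\beta\le0$ and $\alpha x=\beta y=0$. With $r=\sqrt{x/y}$ one has $3\tau=y(r^2-r+1)$ on $\Gamma(\tau)$. Therefore
$$\begin{aligned}\beta>0&\ \Longrightarrow\ (x,y)\in\Gamma(\tau),\ y>\tau;\\ \beta<0,\ y>0&\ \Longrightarrow\ (x,y)\in\Gamma(\tau),\ y<\tau,\ r>2,\ \alpha=\theta(r)|\beta|,\end{aligned}\tag{2.3}$$
where
$$\theta(r)=\frac{2r-1}{r(r-2)}=\frac1{2r}+\frac3{2(r-2)}.$$
The same statements hold with the coordinates interchanged. For $r>2$ the function $\theta$ decreases, and
$$\theta(q)=1,\qquad r^2\theta(r)-q^2=\frac{2(r-q)^2}{r-2}\ge0.\tag{2.4}$$

The *optimality system* on the $i$th interval requires that $(m_{i-1},m_i)\in W(\tau_i)$ and that, for some outer normal $(\alpha_i,\beta_i)$ at this point, possibly zero,
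$$\begin{aligned}p_{i-1}/w_i&=4m_{i-1}+2m_i-6\tau_i+\alpha_i,\\ -p_i/w_i&=2m_{i-1}+4m_i-6\tau_i+\beta_i.\end{aligned}\tag{2.5}$$

**Proposition 1.** *Let all $\tau_i$ be positive. A vector $m$ solves PM if and only if (2.5) holds for $i=1,\dots,n$ with some $p$ satisfying $p_0=p_n=0$.*

Indeed, (2.5) says that $(m_{i-1},m_i)$ is the maximizer in the definition of $H_i^*(p_{i-1},-p_i)$. By [5, Theorem 7 and (3.13)], DM has a solution $p$, and the solution of PM consists of these maximizers. Conversely, when the $n$ maximum properties are added, the terms containing $p$ cancel and the optimality of $m$ results.

Three operations will be used. First, $\tau,m,p$ may be multiplied by a common positive factor. Second, on a uniform grid the order of the nodes may be reversed if $p$ is replaced by $-p$. Third, suppose that $(m_0,m_1)$ is interior to $W(\tau_1)$. The substitution
$$m_0\to m_0-p_0/2,\qquad\tau_1\to\tau_1-p_0/6,\qquad p_0\to0\tag{2.6}$$
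then preserves (2.5), provided the new slope is positive and the new point is feasible.

## 3. The Upper Bound on Uniform Grids

Now $w_i=1$. Let $(m,p)$ and $(\tilde m,\tilde p)$ satisfy (2.5) for $i=1,\dots,k$ with the same slopes $\tau_i\in(0,1]$. No boundary conditions are imposed. Put
$$e_i=m_i-\tilde m_i,\qquad D_i=p_i-\tilde p_i,\qquad\Phi_i=D_ie_i,$$
so that $|e_i|\le4$, and assume
$$e_k\ne0,\qquad\Phi_k\ge0.\tag{3.1}$$
Subtraction of the two systems gives
$$\Phi_i=-(2e_{i-1}+4e_i)e_i-(\beta_i-\tilde\beta_i)e_i,\tag{3.2}$$
$$\Phi_{i-1}-\Phi_i=Q_i+(\alpha_ie_{i-1}+\beta_ie_i)-(\tilde\alpha_ie_{i-1}+\tilde\beta_ie_i),\tag{3.3}$$
where $Q_i=4(e_{i-1}^2+e_{i-1}e_i+e_i^2)\ge3\max(e_{i-1}^2,e_i^2)$. By convexity of $W(\tau_i)$,
$$\alpha_ie_{i-1}+\beta_ie_i\ge0\ge\tilde\alpha_ie_{i-1}+\tilde\beta_ie_i.\tag{3.4}$$
Hence $\Phi_0\ge\dots\ge\Phi_{k-1}\ge3e_k^2>0$, and no $e_i$ vanishes.

To classify the $i$th interval, name the two solutions so that $e_i>0$. The interval is called

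- *falling* if $\beta_i<0$;
- *turning* if $\tilde\beta_i>0$ and $\tilde\alpha_i>0$;
- *rising* if $\tilde\beta_i>0$ and $\tilde\alpha_i<0$;
- *free* if $\beta_i\ge0\ge\tilde\beta_i$.

Exactly one case occurs. In fact, (2.3) gives $m_i<\tau_i$ if $\beta_i<0$ and $\tilde m_i>\tau_i$ if $\tilde\beta_i>0$, while (3.4) excludes $\tilde\beta_i>0=\tilde\alpha_i$. Moreover, (3.4) shows that $e_{i-1}e_i>0$ on falling and rising intervals and $e_{i-1}e_i<0$ on turning ones. A sequence of consecutive intervals none of which is free is called a *run*.

**Proposition 2.** *A run from node $l$ to node $l'$ consists of $a\ge0$ falling intervals, at most one turning interval, and $b\ge0$ rising intervals, in this order. Furthermore,*
$$q^{2a}\Phi_{l'}\le4|D_l|,\qquad q^{2b}|e_{l'}|\le C,\qquad |e_{l'}|\le C\,2^{-(l'-l)}.\tag{3.5}$$

For the proof, suppose that interval $i$ is turning or rising and that interval $i+1$ is falling or turning. Let $m_i>\tilde m_i$. By the sign rules above, it is the solution $m$ whose normal defines the type of interval $i+1$. Thus $(m_i,m_{i+1})\in\Gamma(\tau_{i+1})$ and $\alpha_{i+1}>0$, and (2.2), (2.5) give $p_i>2m_i$. On interval $i$, however, $m_i>\tilde m_i>\tau_i$. Hence $\beta_i\ge0$ and
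$$-p_i\ge4m_i-6\tau_i>-2m_i .$$
This contradiction establishes the order of the types.

Let $M_i=\max(m_i,\tilde m_i)$. Consider a falling interval with $e_i>0$ and put $r=\sqrt{m_{i-1}/m_i}>2$. Here $\tilde\beta_i\le0$, so (3.2) yields $\Phi_i\le|\beta_i|e_i$. The number $\omega=\theta(r)e_{i-1}/e_i$ is at least 1 by (3.4), and (3.3) gives
$$\Phi_{i-1}\ge\Phi_i+(\omega-1)|\beta_i|e_i\ge\omega\Phi_i .$$
This means $|D_{i-1}|\ge\theta(r)|D_i|$. Since $M_{i-1}=r^2M_i$, it follows from (2.4) that
$$|D_{i-1}|M_{i-1}\ge q^2|D_i|M_i .$$
Together with $M_l\le4$ and $\Phi_{l'}\le\Phi_{l+a}\le|D_{l+a}|M_{l+a}$, this proves the first inequality in (3.5).

Next consider a rising interval with $e_i>0$ and put $r=\sqrt{\tilde m_i/\tilde m_{i-1}}>2$. By (3.4), $e_i\le e_{i-1}/\theta(r)$, whence
$$e_i/\tilde m_i\le q^{-2}e_{i-1}/\tilde m_{i-1}.$$
At the right end of the first rising interval this quotient is at most 3, because $\tau_i<\tilde m_i<m_i\le4\tau_i$. The second inequality follows.

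Finally, $M_i$ decreases at least by the factor 4 on each falling interval. On a turning interval $\tilde\alpha_i>0$ implies $\tilde m_{i-1}>\tau_i$, so $M_i\le4M_{i-1}$. Thus $|\sqrt{m_i}-\sqrt{\tilde m_i}|\le2^{2-a}$ at the node $i=l'-b$. On a rising interval with $e_i>0$, the solution $\tilde m$ gives equality in the last inequality of (2.1), and $m_{i-1}>\tilde m_{i-1}$. Therefore
$$0<\sqrt{m_i}-\sqrt{\tilde m_i}\le\tfrac12\big(\sqrt{m_{i-1}}-\sqrt{\tilde m_{i-1}}\big).$$
Consequently $|e_{l'}|\le2^{4-a-b}$, which finishes the proof.

**Proposition 3.** *If interval $i$ is free, then*
$$|e_i|\le\tfrac12|e_{i-1}|,\qquad|D_i|\le2|e_{i-1}|,\qquad\Phi_i\le\tfrac14e_{i-1}^2,\qquad\Phi_i\le q^{-2}\Phi_{i-1}.\tag{3.6}$$
*If in addition interval $i-1$ is rising and interval $i+1$ is falling, then*
$$\Phi_{i+1}\le\kappa^2\Phi_{i-2}.\tag{3.7}$$

To see this, put $\xi=|e_{i-1}|$ and $\eta=|e_i|$. By (3.2) and $\Phi_i\ge0$, the signs of $e_{i-1}$ and $e_i$ differ, and
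$$0\le\Phi_i\le U:=2\xi\eta-4\eta^2 .$$
This gives the first three inequalities. Since $Q_i=4(\xi^2-\xi\eta+\eta^2)$,
$$q^{-2}\Phi_{i-1}-\Phi_i\ge q^{-2}Q_i-(1-q^{-2})U=4(\eta-\xi/q)^2\ge0 .$$
Under the additional assumption $e$ keeps its sign on both neighboring intervals, so that $Q_{i-1}\ge4\xi^2$ and $Q_{i+1}\ge4\eta^2$. Then (3.7) follows from
$$\kappa^2\Phi_{i-2}-\Phi_{i+1}\ge\kappa^2(Q_i+4\xi^2)+4\eta^2-(1-\kappa^2)U=8(\eta-\kappa\xi)^2 .$$

Now $k$ will be estimated in terms of $L=\log(4/|e_k|)\ge0$. Let $f_1<\dots<f_T$ be the free intervals among $1,\dots,k-1$, and put $f_T=0$ if there are none. The intervals $f_T+1,\dots,k-1$ form a run, possibly empty. Interval $k$ either prolongs it or satisfies $|e_k|\le|e_{k-1}|/2$. In both cases (3.5) gives
$$k-f_T\le C(1+L).\tag{3.8}$$

Suppose that $T\ge1$. For $f_1\le i\le k-1$ let $\varphi(i)=\log(4/\Phi_i)$. This sequence is nondecreasing and lies in $[0,2L]$, since $\Phi_{f_1}\le4$ by (3.6). Write $\varphi_\nu=\varphi(f_\nu)$ and $\varphi_0=0$. By (3.6), $\varphi_{\nu+1}\ge\varphi_\nu+2A$ for $\nu\ge1$, and $3e_k^2\le\Phi_{f_1}\le e_{f_1-1}^2/4$. With the last inequality of (3.5) this shows
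$$T\le C(1+L),\qquad f_1\le C(1+L).\tag{3.9}$$

For $1\le\nu<T$, let the run between $f_\nu$ and $f_{\nu+1}$ contain $a_\nu$ falling and $b_\nu$ rising intervals. By (3.6),
$$|D_{f_\nu}|\le2|e_{f_\nu-1}|\le C\exp(-\varphi_{\nu-1}/2),\qquad|e_{f_{\nu+1}-1}|\ge4\exp(-\varphi_{\nu+1}/2).$$
For $\nu\ge2$ the first estimate uses $3e_{f_\nu-1}^2\le Q_{f_\nu}\le\Phi_{f_{\nu-1}}$. Hence (3.5) yields
$$2Aa_\nu\le\varphi_{\nu+1}-\tfrac12\varphi_{\nu-1}+C,\qquad2Ab_\nu\le\tfrac12\varphi_{\nu+1}+C .$$
Both right-hand sides are at most $\frac12\varphi_{\nu-1}+(\varphi_{\nu+1}-\varphi_{\nu-1})+C$. Since $f_{\nu+1}-f_\nu\le a_\nu+b_\nu+2$, summation and (3.9) give
$$f_T-f_1\le\frac{S}{4A}+C(1+L),\qquad S=\sum_{\nu=1}^{T-1}(\operatorname{sgn}a_\nu+\operatorname{sgn}b_\nu)\,\varphi_{\nu-1}.\tag{3.10}$$

To bound $S$, form a group of intervals for each $\nu=2,\dots,T$. It consists of $f_\nu$, of its left neighbor if $b_{\nu-1}>0$, and of its right neighbor if $\nu<T$ and $a_\nu>0$. The left neighbors so added are rising and the right ones are falling, so the groups are disjoint. Let $n_\nu\in\{0,1,2\}$ be the number of added neighbors, and let $i_\nu<i_\nu'$ be the end nodes of the group. Proposition 3 and $B<2A$ imply
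$$\varphi(i'_\nu)-\varphi(i_\nu)\ge n_\nu B .$$
Because $i_\nu\ge f_{\nu-1}$ and $\varphi_0=0$,
$$S\le\sum_{\nu=2}^Tn_\nu\varphi(i_\nu)\le\frac1B\sum_{\nu=2}^T\varphi(i_\nu)\big(\varphi(i'_\nu)-\varphi(i_\nu)\big)\le\frac1B\int_0^{2L}t\,dt=\frac{2L^2}B .$$
With (3.8)–(3.10) one arrives at $k\le L^2/\gamma^2+C(1+L)$, and hence at $L\ge\gamma\sqrt k-C$. Thus (3.1) implies
$$|e_k|\le C\exp(-\gamma\sqrt k).\tag{3.11}$$

It remains to consider two solutions of PM as in the definition of $I(k)$, with $e_j\ne0$. Reversal of the grid changes the sign of $\Phi$, and $\Phi_0=\Phi_n=0$. So one may assume $j\ge1$ and $\Phi_j\ge0$. If $j\le k$, the slopes would agree on the intervals $1,\dots,j$, which gives the contradiction $\Phi_0\ge3e_j^2$. Hence $j>k$, and (3.11) applies to the intervals $j-k+1,\dots,j$. The following has been proved.

**Theorem 4.** *On a uniform grid, let $m,\tilde m$ solve PM for slopes $\tau,\tilde\tau\in(0,1]^n$ which agree for $j-k<i\le j+k$, where $k\ge1$. Then $|m_j-\tilde m_j|\le C\exp(-\gamma\sqrt k)$ with an absolute constant $C$.*

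If $W(\tau)$ is replaced by the square $[0,3\tau]^2$, then $(\beta_i-\tilde\beta_i)e_i\ge0$ always. In that case (3.6) holds on every interval and the decay is $O(q^{-k})$. The slower decay found next is therefore caused by the elliptic part of the constraints.

## 4. The Lower Bound on Uniform Grids

The preceding proof suggests long symmetric runs separated by single free intervals. Their building block is the following *descent*. Given $\mu_0=1$ and $0<4\mu_l<\mu_{l-1}$ for $l=1,\dots,N$, take the slopes $t_l=g(\mu_{l-1},\mu_l)/3$. For $a$ near 1, the implicit function theorem provides smooth functions $u_l(a)$ with
$$u_0=a,\qquad g(u_{l-1},u_l)=3t_l,\qquad u_l(1)=\mu_l .$$
As long as $r_l=\sqrt{u_{l-1}/u_l}>2$, they satisfy
$$u_l'=\theta(r_l)u_{l-1}',\qquad\frac{2r_l'}{r_l}=\frac{u_{l-1}'}{u_{l-1}}-\frac{u_l'}{u_l},\qquad\frac{u_l''}{u_l'}=\sum_{i=1}^l\frac{\theta'(r_i)}{\theta(r_i)}\,r_i'.\tag{4.1}$$
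A descent followed by its mirror image will be called a *valley*.

**Proposition 5.** *There is $c_0>0$ with the following property. For every sufficiently large integer $R$ and $2\le N\le R$, put $\delta=c_0R^{-3}q^{-2N}$. Then there are $2N$ slopes in $(0,1]$ and a smooth function $G$ on $[1-\delta,1+\delta]$ with*
$$G=2+O(1/R),\qquad G'=4+O(1/R),\tag{4.2}$$
*such that, whenever $|a-1|\le\delta$ and $|z|\le\delta$, the system (2.5) with these slopes and $w_i=1$ has a solution with*
$$m_0=m_{2N}=a,\qquad p_0=G(a)+z,\qquad p_{2N}=-G(a)+z.\tag{4.3}$$

For the proof take the valley with $\mu_l=R^{-2}q^{-2(l-1)}$, $1\le l\le N$. Then $t_1=\frac13+O(1/R)$ and $t_l=q\mu_l$ for $l\ge2$.

As long as $|u_l/\mu_l-1|\le1/R$ for all $l$, one has $r_1=R+O(1)$ and $r_l=q+O(1/R)$ for $l\ge2$. Hence $\theta(r_1)=2/R+O(R^{-2})$ and $\theta(r_l)=1+O(1/R)$. In view of $N\le R$,
$$c/R\le u_l'\le C/R\qquad(1\le l\le N).\tag{4.4}$$
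For $|a-1|\le R^{-3}q^{-2N}$ this gives $|u_l/\mu_l-1|\le CR^{-2}$. By continuation, for large $R$ the $u_l$ exist and obey these estimates on that whole interval.

Since $\theta'(r)=-2r^{-2}+O(r^{-3})$ for large $r$, (4.1) gives $r_1'=-R^2+O(R)$ and $u_1''=2+O(1/R)$. For $l\ge2$ it gives $r_l'=O(1/(R\mu_l))$. Summing a geometric series in (4.1), one finds $u_l''=O(1/(R^2\mu_l))$ for all $l\ge1$. Now define
$$G=6\sum_{l=1}^Nt_l\,(u_{l-1}'+u_l').$$
Then $G=6t_1+O(1/R)$ and $G'=6t_1u_1''+O(N/R^2)$, which is (4.2).

Put $m_l=u_l(a)$ for $l\le N$ and prescribe $p_N=\pi$ with $|\pi|\le u_N$. For $l=N,\dots,1$ define
$$\beta_l=-p_l-2u_l-2\sqrt{u_{l-1}u_l},\qquad\alpha_l=-\theta(r_l)\beta_l,\qquad p_{l-1}=2u_{l-1}+2\sqrt{u_{l-1}u_l}+\alpha_l.\tag{4.5}$$
Inductively $\beta_l<0$ and $p_{l-1}>0$. So $(\alpha_l,\beta_l)$ is an outer normal and (2.5) holds. As $\alpha_lu_{l-1}'+\beta_lu_l'=0$, it follows from (2.5) and (2.2) that
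$$p_{l-1}u_{l-1}'-p_lu_l'=\frac d{da}F(u_{l-1},u_l;t_l)=6t_l(u_{l-1}'+u_l').\tag{4.6}$$
Summation gives $p_0=G(a)+\pi u_N'$. On the second half of the valley use the mirror image of the solution belonging to $-\pi$. The two halves agree at node $N$, and $p_{2N}=-G(a)+\pi u_N'$. By (4.4), $u_Nu_N'\ge c_0R^{-3}q^{-2N}$ for a suitable $c_0\le1$. Thus every $z$ with $|z|\le\delta$ has the form $\pi u_N'$, and the proposition is proved.

Now $R$ such valleys will be joined. For $\nu=1,\dots,R$ let the $\nu$th one have
$$N_\nu=\lfloor\nu B/(2A)\rfloor+2,$$
which is at most $R$ for large $R$. With its function $G$, scale it by $c_\nu=4/(2+G(1))=1+O(1/R)$ and put $G_\nu(a)=c_\nu G(a/c_\nu)$. Then
$$G_\nu(c_\nu)=4-2c_\nu,\qquad G_\nu'=4+O(1/R),$$
and (4.3) is available with $G_\nu$ in place of $G$ whenever
$$|a-c_\nu|,\ |z|\le cR^{-3}\kappa^\nu.\tag{4.7}$$
Set $c_0^{*}=c_{R+1}^{*}=2$ and $c_\nu^{*}=c_\nu$ for $1\le\nu\le R$. Before, between, and after the valleys insert single intervals, called *links* and numbered $\nu=0,\dots,R$, with slopes
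$$\sigma_\nu=(c_\nu^{*}+c_{\nu+1}^{*}+2)/3 .$$

For $0\le\varepsilon\le R^{-4}\kappa^R$ define $d_{R+1}=\varepsilon$, $d_R=-2\varepsilon$, and
$$d_{\nu-1}=-4d_\nu-d_{\nu+1}-\big(G_\nu(c_\nu+d_\nu)-G_\nu(c_\nu)\big)\qquad(\nu=R,\dots,1).\tag{4.8}$$
As long as the arguments stay in the range (4.7), this reads $d_{\nu-1}=-K_\nu d_\nu-d_{\nu+1}$ with $7\le K_\nu\le K=8+C/R$. Let $\omega>1$ satisfy $\omega+1/\omega=K$, so that $\omega=\kappa^{-1}(1+O(1/R))$. By induction the signs alternate and $|d_{\nu+1}|\le|d_\nu|\le\omega|d_{\nu+1}|$. Therefore
$$|d_\nu|\le\omega^{R+1-\nu}\varepsilon\le CR^{-4}\kappa^\nu .$$
For large $R$ the recursion is thus well defined, and $a=c_\nu+d_\nu$, $z=d_{\nu+1}-d_{\nu-1}$ satisfy (4.7).

Give link $\nu$ the end derivatives $c_\nu^{*}+d_\nu$ and $c_{\nu+1}^{*}+d_{\nu+1}$. This point is interior to $[0,3\sigma_\nu]^2$, so the normal is zero. By (2.5), the values of $p$ at the right end of link $\nu-1$ and at the left end of link $\nu$ are, respectively,
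$$4-2c_\nu^{*}-2d_{\nu-1}-4d_\nu\qquad\text{and}\qquad2c_\nu^{*}-4+4d_\nu+2d_{\nu+1}.$$
For $1\le\nu\le R$ these equal $G_\nu(a)+z$ and $-G_\nu(a)+z$ by (4.8). Hence Proposition 5 fills in every valley. At the ends of the grid one obtains $p_n=0$ and $p_0=4d_0+2d_1=O(R^{-4})$. The latter value is removed by (2.6).

By Proposition 1, a solution of PM has been constructed for each $\varepsilon$. It has $m_n=2+\varepsilon$, and the only slope depending on $\varepsilon$ is $\tau_1$. All slopes lie in $(0,2]$, and
$$n-1\ge\sum_{\nu=1}^R2N_\nu\ge\frac{BR^2}{2A}.$$
For large $k$ choose $R=\lceil\sqrt{2Ak/B}\,\rceil$, so that $n-1\ge k$. Compare $\varepsilon=0$ with $\varepsilon=R^{-4}\kappa^R\ge ck^{-2}\exp(-\gamma\sqrt k)$, and divide all data by 2. An example for a large $k$ also serves for the smaller ones. This yields the main result on uniform grids.

**Theorem 6.** *For every $k\ge1$ there are a uniform grid with $n>k$ and slopes $\tau,\tilde\tau\in(0,1]^n$, differing only in the first component, for which the solutions of PM satisfy*
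$$|m_n-\tilde m_n|\ge c\,k^{-2}\exp(-\gamma\sqrt k)$$
*with an absolute constant $c>0$. Hence (1.1) holds, and $k^{-1/2}\log I(k)\to-\gamma$.*

A rule which approximates $m_j$ using only $n$, $j$, and the slopes $\tau_i$ with $j-k<i\le j+k$ is said to have *radius* $k$. Its worst-case error is at least $I(k)/2$. An error of at most $I(k)$ is achieved by replacing the unknown slopes by 1 and solving PM. Thus (1.1) implies

**Corollary 7.** *The least radius of a rule which solves PM to accuracy $\varepsilon$ in every component, for all uniform grids and all slopes in $(0,1]$, is $(\gamma^{-2}+o(1))\log^2(1/\varepsilon)$ as $\varepsilon\to0$.*

The same expression is a worst-case lower bound for the number of steps of local iterations for DM. These are iterations which start independently of the data and compute the new $p_i$ from $\tau_i,\tau_{i+1}$ and the values of earlier steps at the nodes $i-1,i,i+1$, with $m$ recovered from the maximizers in $H_i^*$. Indeed, $k$ steps define a rule of radius $k+1$. Gradient methods with prescribed step sizes are of this kind, whereas Newton's method is not.

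## 5. Geometric Grids

Let $h_{i+1}=\rho h_i$ with a fixed $\rho>1$. Constants may now depend on $\rho$. In the variables $P_i=\rho^ip_i$, the left-hand sides of (2.5) become $P_{i-1}$ and $-P_i/\rho$, so the system is invariant under shifts of the index.

Choose $r\in(2,q)$ such that $\vartheta=\theta(r)$ satisfies $1<\vartheta<\sqrt\rho$, and take the descent with $\mu_l=r^{-2l}$, $0\le l\le N$. For $(a,P_N)$ near $(1,0)$ the system is solved as in (4.5), with $P_l/\rho$ and $P_{l-1}$ in place of $p_l$ and $p_{l-1}$. Summing the counterparts of (4.6) with the weights $\rho^{1-l}$ gives
$$P_0=G(a)+\rho^{-N}P_Nu_N'(a),\qquad G=6\sum_{l=1}^N\rho^{1-l}t_l(u_{l-1}'+u_l').$$
At $a=1$, (4.1) yields $u_l'=\vartheta^l$ and $u_l''=O(\vartheta^{2l}/\mu_l)$, while $t_l=O(\mu_l)$. Hence $G(1)>0$, and $G'(1)$ is bounded independently of $N$ because $\vartheta^2<\rho$. The backward map $(m_N,P_N)\mapsto(m_0,P_0)$ therefore has, at $(\mu_N,0)$, the Jacobian
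$$\begin{pmatrix}\vartheta^{-N}&0\\G'(1)\vartheta^{-N}&(\vartheta/\rho)^N\end{pmatrix},\tag{5.1}$$
which tends to zero as $N\to\infty$.

In front of the descent place two intervals with the slopes
$$\sigma_1=\frac{2\mu_N+v}3,\qquad\sigma_2=\frac{v+2+G(1)/(2\rho)}3,\qquad\text{where }v=\frac{2\rho\mu_N+2+G(1)/\rho}{2\rho+2}.$$
Substitution shows that the states
$$(m,P)=(\mu_N,0),\qquad\big(v,\,2\rho(\mu_N-v)\big),\qquad(1,G(1))$$
at their three nodes satisfy the system with zero normals. Both pairs of derivatives are interior points, since $\mu_N+v<3\sigma_1$ and $v+1<3\sigma_2$. Near these states the backward map of either interval is
$$m_{i-1}=3\tau_i-2m_i-P_i/(2\rho),\qquad P_{i-1}=2(m_{i-1}-m_i)-P_i/\rho .$$
Its linear part depends only on $\rho$.

The backward map across the whole block of $N+2$ intervals has the fixed point $(\mu_N,0)$. By (5.1), $N$ can be fixed so that its Jacobian there has norm at most $1/4$. On a closed disc of sufficiently small radius $\varepsilon>0$ about this point, the map then has Lipschitz constant at most $1/2$, and every state in the disc produces a solution of (2.5) on the block.

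Repeat the block $M$ times. The periodic solution has $P_0=P_n=0$ and so solves PM. Starting instead from $(m_n,P_n)=(\mu_N+\varepsilon,0)$, one reaches at node 0 a state within $2^{-M}\varepsilon$ of $(\mu_N,0)$. If $\varepsilon$ was chosen small enough, (2.6) turns this into a second solution of PM and changes $\tau_1$ by at most $2^{-M}\varepsilon/6$. A fixed scaling brings all slopes into $(0,1]$. Finally, $h_n\ge1-1/\rho$, and Markov's inequality for cubics gives $|m_n-\tilde m_n|\le18h_n^{-1}\max_{[x_{n-1},x_n]}|s-\tilde s|$. Altogether one obtains

**Theorem 8.** *For every $\rho>1$ there are an integer $N$ and a constant $c>0$ with the following property. On each grid with $h_{i+1}=\rho h_i$ and $n=M(N+2)$, $M\ge1$, there are two data sets with slopes in $[c,1]$ which differ only in $y_0$ and satisfy $|\tau_1-\tilde\tau_1|\le2^{-M}$, while their monotone spline interpolants of minimal curvature satisfy*
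$$|m_n-\tilde m_n|\ge c,\qquad\max_{[x_{n-1},x_n]}|s-\tilde s|\ge c .$$

Thus Theorem 4 does not extend to the grids with local mesh ratio at most $\rho$, for any $\rho>1$. On these grids the solution maps of PM are not even uniformly equicontinuous in the maximum norm. For the natural spline, by contrast, diagonal dominance gives $\max_i|m_i-\tilde m_i|\le3\max_i|\tau_i-\tilde\tau_i|$ on every grid.
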